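# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE TWO-SAMPLE SUPER-DIAGONAL STATISTIC

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper gives a short proof of the central limit theorem of He and Chen (2018) for comparing a super-diagonal of two high-dimensional covariance matrices. We work under their conditions, with uniformly bounded coordinate variances, and let the length of the super-diagonal diverge. One moment inequality and one recursion for characteristic functions show that the standardized statistic behaves as a sum of independent variables plus an independent normal variable. The standard normal limit follows under the null hypothesis, and under every alternative if the kurtoses of the innovations are bounded away from one. More generally, when the published variance formula is valid, the limit holds if and only if a Lindeberg condition does. Some qualification is unavoidable: two examples show that the theorem is false under the published conditions alone.

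*Key words and phrases:* Central limit theorem, characteristic function, high-dimensional covariance matrix, super-diagonal, U-statistic.

## 1. Introduction

When the dimension of the data is large relative to the sample sizes, two-sample tests are often built on unbiased estimators of a squared distance. Bai and Saranadasa (1996) and Chen and Qin (2010) took this approach for means, and Li and Chen (2012) took it for covariance matrices. He and Chen (2018) applied it to one super-diagonal at a time. Let $S_q$ be the squared distance between the $q$-th super-diagonals of two $p\times p$ covariance matrices, and let $\hat S_{nq}$ be their estimator of it. Their Theorem 1 asserts that, for $q=o(p)$ and an explicit $V_{nq}$,

$$
V_{nq}^{-1}(\hat S_{nq}-S_q)\xrightarrow{d}\mathcal N(0,1). \tag{1.1}
$$

Their proof applies a martingale central limit theorem, and they left open whether (1.1) extends to $q$ of the order of $p$. We have not consulted their supplement, so our account of their assumptions and method follows their main text.

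There are two established routes to results of this kind. Hall (1984) and de Jong (1987) gave moment criteria for the normality of degenerate U-statistics. Eubank and Wang (1999) added a linear term, and Döbler and Peccati (2017) treated several Hoeffding components jointly. On the second route, Wang and Xu (2022) and Huang et al. (2023) replaced the observations by Gaussian vectors. Zhang, Wang and Zhu (2022) applied such a comparison to products of coordinates in order to test covariance matrices, and Wang (2026) accounted for the estimation of the means in the statistic of Li and Chen (2012). These comparisons bound higher moments by powers of variances, and they leave a Gaussian quadratic form to be analyzed.

We give a direct proof that needs neither a martingale central limit theorem nor a Gaussian comparison, and that expands no mixed moments of order eight. Mixing is used only for the covariance of two coordinates and of their squares. The observations are then integrated out of the characteristic function one at a time. The same argument covers the null and alternative hypotheses and every $q$ with $p-q\to\infty$. Apart from textbook facts, it imports only Davydov's covariance inequality and the Lindeberg–Feller theorem.

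The published statement needs two repairs, and we show by example that neither can be omitted. First, the coordinate variances must be controlled. We assume them bounded, which is less than the bounded eigenvalues that He and Chen (2018) work with. Second, (1.1) can fail under an alternative even with bounded eigenvalues, because $V_{nq}^2$ omits a term that comes from estimating the means. We keep that term and find the asymptotic law without any restriction on the alternative. In particular, with their conditions and bounded variances, (1.1) holds under the null hypothesis, and under all alternatives when the kurtoses of the innovations are bounded away from one.

The ingredients of the proof are classical. The decomposition is that of Hoeffding (1948). Stepwise conditioning in a characteristic function underlies martingale limit theory, as in Brown (1971), and our operator bound plays the role of the contraction conditions of Hall (1984) and de Jong (1987). The moment inequality for quadratic forms goes back to Whittle (1960), and Chen, Zhang and Zhong (2010) used a version of it for the present data model. Our contribution is the short assembly of these ideas and the corrected statement that it yields.

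Section 2 sets out the statistic and the assumptions. Section 3 states the results, and Section 4 gives the two counterexamples. All proofs are included in the final section.

## 2. Preliminaries

For $i=1,2$, let $X_{i,1},\ldots,X_{i,n_i}$ be i.i.d. $p$-dimensional vectors with covariance matrix $\Sigma_i=(\sigma_{i,s,t})$, the two samples being independent. Put $n=\min(n_1,n_2)$. The index $q\in\{0,\ldots,p-1\}$ may vary with $n$, and we write $d=p-q$. For $x,y\in\mathbb R^p$, define

$$
x\circ y=(x_sy_{s+q})_{s=1}^d .
$$

Let $J_i=(\sigma_{i,s,s+q})_{s=1}^d$ and $J=J_1-J_2$, so that $S_q=|J|^2$. Here $|\cdot|$ is the Euclidean norm. We also write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

Let $\sum^*$ denote a sum over distinct indices, and put $P_n^b=n!/(n-b)!$. Set

$$
O_{i,jk}=X_{i,j}\circ X_{i,k},\qquad \bar O_i=\frac1{n_i}\sum_jO_{i,jj},\qquad U_i=\frac1{P_{n_i}^2}\sum\nolimits^*O_{i,jk}.
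$$

In this notation, the statistic (2.1)–(2.3) of He and Chen (2018) is

$$
\hat S_{nq}=\hat D_1+\hat D_2-2(\bar O_1-U_1)^\top(\bar O_2-U_2), \tag{2.1}
$$

where

$$
\hat D_i=\frac{\sum^*O_{i,jj}^\top O_{i,kk}}{P_{n_i}^2}-\frac{2\sum^*O_{i,jk}^\top O_{i,\ell\ell}}{P_{n_i}^3}+\frac{\sum^*O_{i,jk}^\top O_{i,\ell\nu}}{P_{n_i}^4}.
$$

With $H_{jk}=(X_{i,j}-X_{i,k})\circ(X_{i,j}-X_{i,k})/2$, the quantities $\bar O_i-U_i$ and $\hat D_i$ are the averages of $H_{jk}$ and $H_{jk}^\top H_{\ell\nu}$ over distinct indices. The statistic therefore does not depend on the population means, which we set to zero.

Let $Y_{i,j}=O_{i,jj}-J_i$, with covariance matrix $W_{i,q}$. The normalization in (1.1) is

$$
V_{nq}^2=\sum_{i=1}^2\frac{4J^\top W_{i,q}J}{n_i}+V_{0,nq}^2,\qquad
V_{0,nq}^2=\sum_{i=1}^2\frac{2\,\mathrm{tr}(W_{i,q}^2)}{n_i(n_i-1)}+\frac{4\,\mathrm{tr}(W_{1,q}W_{2,q})}{n_1n_2}.
$$

Below, $c$ and $C$ are positive constants that do not depend on $n$, $p$ or $q$. The first five assumptions are those of He and Chen (2018).

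**(C1)** As $n\to\infty$, $p\to\infty$ and $n_1/(n_1+n_2)$ has a limit in $(0,1)$.

**(C2)** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ are at least a constant $c_0>0$.

**(C3)** For some $\beta>1$, the coordinates of an observation from either population are $\alpha$-mixing with $\alpha(k)\le Ck^{-\beta}$. Here $\alpha(k)$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over all $s$, all events $A$ determined by the first $s$ coordinates, and all events $B$ determined by the coordinates from $s+k$ on.

**(C4)** $X_{i,j}=\Gamma_iZ_{i,j}$, where $\Gamma_i$ is a $p\times m$ matrix, $m\ge p$, and $\Gamma_i\Gamma_i^\top=\Sigma_i$. The innovations $Z_{i,j}$ are i.i.d. in $j$, with mean zero and identity covariance. Their coordinates have uniformly bounded eighth moments, and their mixed moments of total degree at most eight factorize as they would under independence.

**(C5)** For each fixed $q$, $\mathrm{tr}(W_{i,q}^2)\asymp p-q$ and $\mathrm{tr}(W_{1,q}W_{2,q})\asymp p-q$.

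**(C6)** $\sigma_{i,s,s}\le C$ for all $i$ and $s$.

He and Chen (2018) present an upper bound on the eigenvalues of $\Sigma_i$, and hence (C6), as a consequence of (C3) and (C4). Those two assumptions are unaffected by rescaling the coordinates, so such a bound has to be assumed. Example 2 shows that (1.1) can fail without it.

## 3. Main Results

We begin by separating the terms of $\hat S_{nq}$ that involve one or two observations from the rest. With $\bar Y_i=\bar O_i-J_i$, define

$$
L=2J^\top(\bar Y_1-\bar Y_2),\qquad
Q_0=\sum_{i=1}^2\frac{\sum^*Y_{i,j}^\top Y_{i,k}}{P_{n_i}^2}-2\bar Y_1^\top\bar Y_2,\qquad
Q_1=-2J^\top(U_1-U_2),
$$

and put $Q=Q_0+Q_1$.

**Proposition 1.** *Under* (C1)–(C6), $\hat S_{nq}-S_q=L+Q+R$, *where all terms are centered and*

$$
\mathrm EL^2=V_{nq}^2-V_{0,nq}^2,\qquad \mathrm EQ_0^2=V_{0,nq}^2,\qquad \mathrm EQ_1^2\le \frac{CS_q}{n^2},\qquad \mathrm ER^2\le \frac{Cd}{n^3}.
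$$

Thus $V_{nq}^2$ is the variance of $L+Q_0$. It leaves out $Q_1$, which vanishes under the null hypothesis but is not always negligible. The next theorem retains this term.

**Theorem 1.** *Under* (C1)–(C6), *if $p-q\to\infty$, then $\mathrm EQ^2=O(V_{nq}^2)$ and, for every real $t$,*

$$
\mathrm E\exp\Big\{\frac{\mathrm it(\hat S_{nq}-S_q)}{V_{nq}}\Big\}
=\mathrm E\exp\Big(\frac{\mathrm itL}{V_{nq}}\Big)\exp\Big(-\frac{t^2\,\mathrm EQ^2}{2V_{nq}^2}\Big)+o(1). \tag{3.1}
$$

Since $L$ is a sum of independent variables, (3.1) reduces every case of (1.1) under (C1)–(C6) to the classical central limit problem.

**Theorem 2.** *Assume* (C1)–(C6) *and $p-q\to\infty$. Any two of the following statements imply the third.*

(a) $\mathrm{Var}(\hat S_{nq})/V_{nq}^2\to1$.

(b) *For every $\epsilon>0$, $\sum_{i=1}^2n_i\mathrm E\{\xi_{(i)}^2\,\mathrm I(|\xi_{(i)}|>\epsilon)\}\to0$, where $\xi_{(i)}=2J^\top Y_{i,1}/(n_iV_{nq})$.*

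(c) $V_{nq}^{-1}(\hat S_{nq}-S_q)\xrightarrow{d}\mathcal N(0,1)$.

*All three hold if*

$$
S_q=o(n^{3/2}V_{nq}^2). \tag{3.2}
$$

Statements (a) and (c) are the variance formula in Proposition 1 of He and Chen (2018) and the conclusion of their Theorem 1. Given (a), the Lindeberg condition (b) is therefore necessary and sufficient for their theorem. Condition (3.2) is easy to check.

**Corollary 1.** *Assume* (C1)–(C6) *and $p-q\to\infty$. Then* (3.2), *and hence* (1.1), *holds in each of the following cases.*

(i) *The null hypothesis $S_q=0$ is true.*

(ii) *In at least one population, every coordinate of the innovation has fourth moment at least $1+c$.*

(iii) $V_{nq}^2\ge c(p-q)/n$.

(iv) $q^\beta/\sqrt n\to\infty$.

Case (ii) allows any alternative and any rate of growth of $p$. It includes Gaussian data and the Gamma innovations in the simulations of He and Chen (2018). Wang (2026) used the same kurtosis condition, in both populations, for the statistic of Li and Chen (2012). Case (iii) covers the order of $V_{nq}^2$ that He and Chen (2018) use for small $q$ in their power analysis, and case (iv) contains their other two regimes. None of the cases requires $q=o(p)$.

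## 4. Counterexamples

In both examples, $n_1=n_2=n$, $q=0$, and the coordinates of each observation are independent. Assumptions (C1)–(C4) are then immediate. For each fixed $q\ge1$, the matrix $W_{i,q}$ is diagonal with entries $\sigma_{i,s,s}\sigma_{i,s+q,s+q}$, from which (C5) follows in both examples. The matrices $W_{i,0}$ are given below.

**Example 1 (bounded eigenvalues do not suffice).** Let $p=2r$, and let the innovation consist of $3r$ independent symmetric signs $Z_1,\ldots,Z_{3r}$. In population $i$, take

$$
X_s=\frac{Z_{2s-1}+Z_{2s}}{\sqrt2}\quad(s\le r),\qquad X_s=a_iZ_{r+s}\quad(s>r),
$$

with $a_1=1$ and $a_2=\sqrt2$. The eigenvalues of $\Sigma_i$ lie in $[1,2]$, and $W_{1,0}=W_{2,0}=\mathrm{diag}(I_r,0)$. So (C1)–(C6) hold.

The vector $J$ equals $0$ on the first $r$ coordinates and $-1$ on the last $r$, where $Y_{i,j}$ vanishes. Hence $L=0$ and $V_{n0}^2=\mathrm EQ_0^2\sim8r/n^2$. Each of the last $r$ coordinates of $U_i$ has variance $2a_i^4/\{n(n-1)\}$, so $\mathrm EQ_1^2\sim40r/n^2$. The terms $Q_0$ and $Q_1$ depend on disjoint coordinates and are independent. Theorem 1 gives

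$$
V_{n0}^{-1}(\hat S_{n0}-S_0)\xrightarrow{d}\mathcal N(0,6).
$$

**Example 2 (Assumption (C6) cannot be dropped).** Let both populations be Gaussian with covariance matrix $\mathrm{diag}(p^{1/4},1,\ldots,1)$. Then $W_{i,0}=\mathrm{diag}(2p^{1/2},2,\ldots,2)$, so (C1)–(C5) hold and $V_{n0}^2\sim64p/n^2$.

Write $\hat S_{n0}=p^{1/2}T_n+T_n'$. Here $T_n$ is the statistic for a single standard normal coordinate, and $T_n'$, which is independent of $T_n$, comes from the other coordinates. Corollary 1(i) gives $T_n'/V_{n0}\xrightarrow{d}\mathcal N(0,1/2)$. The proof of Proposition 1 does not use $p\to\infty$, so

$$
T_n=(\bar Y_1-\bar Y_2)^2-\frac{s_1^2+s_2^2}{n}+O_p(n^{-3/2}),
$$

where $s_i^2\to2$ in probability is the sample variance of the scalar $Y_{i,j}$. Hence $nT_n\xrightarrow{d}4(\chi_1^2-1)$. The limit of $\hat S_{n0}/V_{n0}$ is the sum of $(\chi_1^2-1)/2$ and an independent $\mathcal N(0,1/2)$ variable. It is not normal, although the null hypothesis holds.

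## Supplementary Materials: Proofs

We write $V$ for $V_{nq}$ and use two published results.

- *Davydov's inequality* (Doukhan (1994, Section 1.2.2)). If $F$ and $G$ are measurable with respect to two $\sigma$-algebras with mixing coefficient $\alpha$, then $|\mathrm{Cov}(F,G)|\le8\alpha^{1/2}\|F\|_4\|G\|_4$.
- *The Lindeberg–Feller theorem* (Billingsley (1995, Sections 27–28)). Consider rows of independent centered variables $\xi_a$ with $\max_a\mathrm E\xi_a^2\to0$ and $\sum_a\mathrm E\xi_a^2\to\tau$. Then $\sum_a\xi_a\xrightarrow{d}\mathcal N(0,\tau)$ if and only if $\sum_a\mathrm E\{\xi_a^2\,\mathrm I(|\xi_a|>\epsilon)\}\to0$ for all $\epsilon>0$. Both statements are automatic when $\tau=0$.

We also use the inequality

$$
\Big\|\sum_k\zeta_k\Big\|_4^2\le4\sum_k\|\zeta_k\|_4^2 \tag{A.1}
$$

for martingale differences $\zeta_k$; see Rio (2009) for a sharper constant. To prove it, let $\zeta$ be one difference and $T$ the sum of the preceding ones. Since $\mathrm E(T^3\zeta)=0$ and $4|T\zeta^3|\le2T^2\zeta^2+2\zeta^4$,

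$$
\mathrm E(T+\zeta)^4\le\mathrm ET^4+8\,\mathrm E(T^2\zeta^2)+3\,\mathrm E\zeta^4\le(\|T\|_4^2+4\|\zeta\|_4^2)^2,
$$

and (A.1) follows by induction.

**Lemma 1.** *Under* (C1)–(C6):

(a) $\sigma_{i,s,t}^2\le C(1+|s-t|)^{-\beta}$;

(b) $\|u^\top Y_{i,j}\|_4+\|u^\top O_{i,jk}\|_4\le C|u|$ *for all $u\in\mathbb R^d$ and $j\ne k$;*

(c) $V^2\ge cd/n^2$ *for all large $n$.*

*Proof.* We drop the population index. For $Z$ as in (C4) and any square matrix $A$,

$$
\|Z^\top AZ-\mathrm{tr}A\|_4\le C\|A\|_F. \tag{A.2}
$$

Indeed, only moments of degree at most eight are involved, so we may take the coordinates of $Z$ to be independent. Then $Z^\top AZ-\mathrm{tr}A$ is the sum of the martingale differences

$$
A_{kk}(Z_k^2-1)+Z_k\sum_{\ell<k}(A_{k\ell}+A_{\ell k})Z_\ell .
$$

Applying (A.1) to the sum over $k$, and then to each sum over $\ell$, gives (A.2).

Let $\gamma_s^\top$ be the $s$-th row of $\Gamma$, and write $X_s=\gamma_s^\top Z$. Taking $A=\gamma_s\gamma_s^\top$ in (A.2) gives $\|X_s^2\|_4\le C\sigma_{s,s}\le C$. Davydov's inequality and (C3) now yield (a).

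For (b), take $A=\sum_su_s\gamma_s\gamma_{s+q}^\top$. Since $\beta>1$, part (a) gives

$$
\|A\|_F^2=\sum_{s,t}u_su_t\,\sigma_{s,t}\,\sigma_{s+q,t+q}\le\frac12\sum_{s,t}\big(u_s^2\sigma_{s,t}^2+u_t^2\sigma_{s+q,t+q}^2\big)\le C|u|^2.
$$

The two variables in (b) have the forms $Z^\top AZ-\mathrm{tr}A$ and $Z^\top AZ'$, with $Z'$ an independent copy of $Z$. Apply (A.2) to $Z$ for the first, and to the stacked vector $(Z,Z')$ for the second.

For (c), it suffices to show that $\mathrm{tr}(W_{1,q}^2)\ge cd$. For $q\ge1$, (C2) and Davydov's inequality show that the $s$-th diagonal entry of $W_{1,q}$ is

$$
\sigma_{s,s}\sigma_{s+q,s+q}+\mathrm{Cov}(X_s^2,X_{s+q}^2)-\sigma_{s,s+q}^2\ge c_0^2-Cq^{-\beta/2}.
$$

This settles all $q$ beyond a fixed $q_0$. Assumption (C5) covers the finitely many others. $\square$

Let $F$ and $G$ be independent vectors, each of the form $Y_{i,j}$ or $O_{i,jk}$ with $j\ne k$. Conditioning on $G$ and using Lemma 1(b) twice gives

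$$
\|F^\top G\|_4^2\le C\,\big\|\,|G|^2\big\|_2\le C\sum_{s=1}^d\|G_s\|_4^2\le Cd. \tag{A.3}
$$

Lemma 1(a) also shows that the entries of $J$ are bounded, so $S_q\le Cd$.

The next lemma is the whole of the limit argument. In it, $\mathrm E_a$ denotes integration over $X_a$ with the other variables held fixed.

**Lemma 2.** *Let $X_1,\ldots,X_N$ be independent. Let $\xi_a=\xi_a(X_a)$ and $h_{ab}=h_{ab}(X_a,X_b)$, $b<a$, be real variables with $\mathrm E\xi_a=0$ and $\mathrm E_ah_{ab}=\mathrm E_bh_{ab}=0$. Suppose that*

$$
\|\xi_a\|_2\le\frac K{\sqrt N},\qquad\|h_{ab}\|_4\le\frac KN,\qquad\|\mathrm E_a(fh_{ab})\|_2\le\frac\delta N\|f\|_2 \tag{A.4}
$$

*for every square-integrable $f=f(X_a)$. Put $\xi=\sum_a\xi_a$, $h=\sum_{b<a}h_{ab}$ and $\varepsilon=N^{-1/2}+\delta$. Then*

$$
\big|\mathrm Ee^{\mathrm it(\xi+h)}-e^{-t^2\mathrm Eh^2/2}\,\mathrm Ee^{\mathrm it\xi}\big|\le C\varepsilon,
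$$

*where $C$ depends only on $K$ and $t$.*

*Proof.* Put $\eta_a=\sum_{b<a}h_{ab}$ and $v_a=\mathrm E\eta_a^2$. The $h_{ab}$ are orthogonal, so $\sum_av_a=\mathrm Eh^2$ and $v_a\le K^2/N$. We claim that

$$
\|\eta_a\|_4\le\frac C{\sqrt N},\qquad\|\mathrm E_a(f\eta_a)\|_2\le\frac\delta{\sqrt N}\|f\|_2,\qquad\|\mathrm E_a\eta_a^2-v_a\|_2\le\frac{C\varepsilon}N. \tag{A.5}
$$

The first bound is (A.1), since the summands of $\eta_a$ are independent and centered given $X_a$. The second holds because the variables $\mathrm E_a(fh_{ab})$, $b<a$, are independent and centered. It extends to complex $f$ on separating real and imaginary parts. For the third, write

$$
\mathrm E_a\eta_a^2-v_a=\sum_{b<a}(\mathrm E_ah_{ab}^2-\mathrm Eh_{ab}^2)+2\sum_{b'<b<a}\mathrm E_a(h_{ab}h_{ab'}).
$$

Each term vanishes when one of its arguments is integrated out, so the terms are orthogonal. Those in the first sum have second moment at most $K^4/N^4$. Those in the second have second moment at most $\delta^2K^2/N^4$, by (A.4) with $f=h_{ab'}$ and $X_{b'}$ held fixed. This proves (A.5).

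Now take $f=e^{\mathrm it\xi_a}-1$, so that $|f|\le|t\xi_a|$. Taylor's formula in $\eta_a$ gives

$$
e^{\mathrm it(\xi_a+\eta_a)}=e^{\mathrm it\xi_a}+\mathrm it\eta_a+\mathrm itf\eta_a-\tfrac12t^2\eta_a^2+O(|\xi_a|\eta_a^2+|\eta_a|^3).
$$

Apply $\mathrm E_a$. The second term vanishes. By (A.5), the third term and the remainder are $O(\varepsilon/N)$ in $L^1$, and $\mathrm E_a\eta_a^2$ can be replaced by $v_a$ at the same cost. Moreover, since $|\mathrm Ef|\le CN^{-1/2}$ and $v_a\le K^2/N$,

$$
\psi_a:=e^{-t^2v_a/2}\,\mathrm Ee^{\mathrm it\xi_a}=\mathrm Ee^{\mathrm it\xi_a}-\tfrac12t^2v_a+O(N^{-3/2}).
$$

Therefore $\|\mathrm E_ae^{\mathrm it(\xi_a+\eta_a)}-\psi_a\|_1\le C\varepsilon/N$.

Let $\varphi_a=\mathrm E\exp\{\mathrm it\sum_{b\le a}(\xi_b+\eta_b)\}$, with $\varphi_0=1$. Only the last summand involves $X_a$, so

$$
|\varphi_a-\psi_a\varphi_{a-1}|\le C\varepsilon/N.
$$

Since $|\psi_a|\le1$, iteration gives $|\varphi_N-\prod_a\psi_a|\le C\varepsilon$, which is the assertion. $\square$

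**Proof of Proposition 1.** Substituting $O_{i,jj}=J_i+Y_{i,j}$ in (2.1) gives the decomposition, with

$$
R=\sum_{i=1}^2\Big(\frac{\sum^*O_{i,jk}^\top O_{i,\ell\nu}}{P_{n_i}^4}-\frac{2\sum^*O_{i,jk}^\top Y_{i,\ell}}{P_{n_i}^3}\Big)+2U_1^\top\bar Y_2+2\bar Y_1^\top U_2-2U_1^\top U_2 .
$$

Every summand of $L$, $Q_0$, $Q_1$ and $R$ vanishes when any one of its observations is integrated out. Two summands are thus orthogonal unless they involve the same set of observations. This gives the formulas for $\mathrm EL^2$ and $\mathrm EQ_0^2$.

It also shows that an average of such summands, each involving $b\le4$ observations, has second moment at most $Cn^{-b}$ times that of one summand. For $Q_1$, take $b=2$ and use Lemma 1(b). For the seven averages in $R$, take $b=3$ or $4$ and use (A.3). $\square$

**Proof of Theorem 1.** By Proposition 1, Lemma 1(c) and $S_q\le Cd$, we have $\|Q\|_2\le CV$ and $\|R\|_2\le CVn^{-1/2}$. Thus $R$ can be discarded in (3.1).

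List the $N=n_1+n_2$ observations as $X_1,\ldots,X_N$, with associated vectors $Y_1,\ldots,Y_N$. Write $L/V=\sum_a\xi_a$ and $Q/V=\sum_{b<a}h_{ab}$. It remains to verify (A.4) with $K$ bounded and $\delta\to0$.

The $\xi_a$ are identically distributed within each sample and $\mathrm EL^2\le V^2$, so $\mathrm E\xi_a^2\le1/n$.

The kernel $h_{ab}$ is a linear combination of

$$
Y_a^\top Y_b,\qquad J^\top(X_a\circ X_b),\qquad J^\top(X_b\circ X_a),
$$

where the last two occur only within a sample. By Lemma 1(c), the coefficients are at most $C/(n^2V)\le C/(N\sqrt d)$ in absolute value. By (A.3) and Lemma 1(b), each of the three has $L^4$ norm at most $C\sqrt d$. Hence $\|h_{ab}\|_4\le C/N$.

For the last condition, lower $\beta$ if necessary so that $1<\beta<2$. Each of the three kernels is an inner product $F(X_a)^\top G(X_b)$ of centered $d$-vectors whose covariance matrices have eigenvalues at most $\lambda=Cd^{1-\beta/2}$. For $Y_a$ and $Y_b$ this follows from Lemma 1(b). For the other vectors, Lemma 1(a) and the boundedness of the entries of $J$ bound the absolute row sums by $C\sum_{k\le d}k^{-\beta/2}$.

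With $w=\mathrm E(fF)$, we have $|w|^2=\mathrm E(fw^\top F)\le\lambda^{1/2}|w|\,\|f\|_2$. Hence

$$
\|\mathrm E_a(fF^\top G)\|_2=\|w^\top G\|_2\le\lambda^{1/2}|w|\le\lambda\|f\|_2 .
$$

So (A.4) holds with $\delta=C\lambda/\sqrt d=Cd^{(1-\beta)/2}\to0$, and Lemma 2 gives (3.1). $\square$

**Proof of Theorem 2.** Passing to subsequences, we may assume that $\mathrm EL^2/V^2\to\tau$ and $\mathrm EQ^2/V^2\to\rho$, with both limits finite. The three statements then translate as follows.

- Statement (a) is equivalent to $\tau=1-\rho$, since $L$ and $Q$ are orthogonal and $\|R\|_2=o(V)$.
- Statement (b) is equivalent to $\mathrm Ee^{\mathrm itL/V}\to e^{-\tau t^2/2}$ for all $t$, by the Lindeberg–Feller theorem.
- Statement (c) is equivalent to $\mathrm Ee^{\mathrm itL/V}\to e^{-(1-\rho)t^2/2}$ for all $t$, by (3.1).

Any two of these imply the third.

Under (3.2), Proposition 1 gives $\|Q_1\|_2=o(V)$. Hence $\rho=\lim V_{0,nq}^2/V^2=1-\tau$, which is (a). Lemma 1(b) gives $\sum_a\mathrm E\xi_a^4\le CS_q^2/(n^3V^4)\to0$, which implies (b). $\square$

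**Proof of Corollary 1.** Case (i) is immediate. In case (iii), $S_q\le Cd\le CnV^2$. In case (iv), parts (a) and (c) of Lemma 1 give $S_q\le Cdq^{-\beta}\le Cn^2V^2q^{-\beta}$.

In case (ii), let $i$ be the population concerned. Let $B$ be the symmetric matrix with $x^\top Bx=J^\top(x\circ x)$, so that $\|B\|_F^2\ge S_q/2$, and put $A=\Gamma_i^\top B\Gamma_i$. By (C4) and (C2),

$$
J^\top W_{i,q}J=\sum_kA_{kk}^2(\mathrm EZ_k^4-1)+2\sum_{k\ne\ell}A_{k\ell}^2\ge c\|A\|_F^2=c\|\Sigma_i^{1/2}B\Sigma_i^{1/2}\|_F^2\ge\tfrac12cc_0^2S_q .
$$

Hence $S_q\le CnV^2$. In every case, (3.2) follows. $\square$

## References

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* **6**, 311–329.

Billingsley, P. (1995). *Probability and Measure*, 3rd Edition. Wiley, New York.

Brown, B. M. (1971). Martingale central limit theorems. *Ann. Math. Statist.* **42**, 59–66.

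Chen, S. X. and Qin, Y. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* **38**, 808–835.

Chen, S. X., Zhang, L. X. and Zhong, P. S. (2010). Tests for high-dimensional covariance matrices. *J. Amer. Statist. Assoc.* **105**, 810–819.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75**, 261–277.

Döbler, C. and Peccati, G. (2017). Quantitative de Jong theorems in any dimension. *Electron. J. Probab.* **22**, no. 2.

Doukhan, P. (1994). *Mixing: Properties and Examples*. Springer-Verlag, New York.

Eubank, R. L. and Wang, S. (1999). A central limit theorem for the sum of generalized linear and quadratic forms. *Statistics* **33**, 85–91.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**, 1–16.

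He, J. and Chen, S. X. (2018). High-dimensional two-sample covariance matrix testing via super-diagonals. *Statist. Sinica* **28**, 2671–2696.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. arXiv:2302.05686.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Ann. Statist.* **40**, 908–940.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* **22**, 146–163.

Wang, P. (2026). An F-type normal-reference calibration for high-dimensional covariance testing. arXiv:2610.30497.

Wang, R. and Xu, W. (2022). An approximate randomization test for high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. arXiv:2108.01860.

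Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5**, 302–305.

Zhang, J.-T., Wang, J. and Zhu, T. (2022). Two-sample test for high-dimensional covariance matrices: a normal-reference approach. arXiv:2212.12338.
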